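# A Simpler Proof of the FPTAS for Computing a Symmetric Leontief Economy Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear complementarity problem (LCP) of a Leontief economy when the coefficient matrix is symmetric, has a positive average entry $q_0$, and is scaled to have largest entry 1. Zhu, Dang and Ye obtained a fully polynomial-time approximation scheme (FPTAS) for it by solving a sequence of non-convex ball-constrained quadratic programs. We give a simpler proof. Each iteration takes a nonzero solution of one homogeneous linear system, and the analysis rests on the arithmetic-geometric mean inequality. The method finds an $\varepsilon$-KKT point of the social utility problem, with positive value, in $O(n^4/\varepsilon)$ arithmetic operations. It reaches relative complementarity gap $\varepsilon$ in $O((n^4/\varepsilon)\log(2/q_0))$ operations. In $O(n^4/\varepsilon)$ operations it reaches absolute gap $\varepsilon$, away from the trivial solution, if the matrix is non-negative, and an $\varepsilon$-approximate market equilibrium if the matrix is positive.

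**Keywords** linear complementarity problem · Leontief economy · potential function

## 1 Introduction

Let $A$ be a real symmetric $n\times n$ matrix and let $e$ be the all-ones vector. The LCP of this paper asks for $u$ and $v$ with

$$Au+v=e,\qquad u,v\ge 0,\qquad u\neq 0,\qquad u^Tv=0. \tag{1}$$

We call $(u,v)$ *feasible* if it meets the first three conditions, and we call $u^Tv$ its *gap*. Following Zhu, Dang and Ye [11], we assume

$$q_0:=\frac{e^TAe}{n^2}>0,\qquad \max_{i,j}a_{ij}=1, \tag{2}$$

where the second condition is a scaling. The negative entries of $A$ may be arbitrarily large in magnitude.

The main theorem of [11] gives an FPTAS for (1) under (2), and hence one for the symmetric Leontief economy when $A$ is positive. Its cost is $O((n^4/\varepsilon)\log\log(1/\varepsilon))$ arithmetic operations. Each iteration minimizes an indefinite quadratic over a ball. The proof takes from Ye [9] both an algorithm for this subproblem and an estimate of its optimal value.

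We prove the theorem without the subproblem. Our step is a null vector of an $(n+1)\times(n+2)$ matrix, suitably signed and scaled. One calculation covers definite, indefinite and singular Hessians, and no eigenvalue, curvature test or line search is needed. The factor $\log\log(1/\varepsilon)$ disappears as well.

Section 2 turns approximate LCP solutions into prices, and Section 3 fixes the meaning of approximation. Section 4 contains the algorithm and its analysis, ending with the main result, Theorem 1.

## 2 Connection to the Competitive Market

Suppose that all entries of $A$ are positive. In the Leontief economy of $A$, trader $i$ owns one unit of good $i$ and values a bundle $b$ at $\min_j b_j/a_{ij}$. At prices $p\ge0$, $p\ne0$, one unit of utility costs her $(Ap)_i$. She therefore has the optimal bundle

$$z_i\,(a_{i1},\dots,a_{in}),\qquad z_i=\frac{p_i}{(Ap)_i}.$$

By symmetry, the total demand is $Az$. We call $p$ an *$\varepsilon$-approximate equilibrium* if $Az\le(1+\varepsilon)e$. No definition is spelled out in [11]. Ours implies that of Huang and Teng [5], which also allows errors in budgets and utilities.

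**Proposition 1** *Let $A$ be symmetric with entries in $(0,1]$. Let $(u,v)$ be feasible, with $e^Tu\ge1$ and $\eta:=u^Tv\le 1/8$. Put $p_i=u_i$ if $v_i\le 1/2$, and $p_i=0$ otherwise. Then $p$ is a $4\eta$-approximate equilibrium.*

*Proof* Let $w=u-p$. Since $v_i>1/2$ on the support of $w$, we have $e^Tw\le2\eta\le1/4$, so $p\ne0$. For the same reason,

$$p^TAw=w^TAp\le w^T(e-v)\le w^Tv.$$

If $p_i>0$, then $(Ap)_i=1-v_i-(Aw)_i\ge1/4$. Hence $0\le z_i-p_i\le4p_i\big(v_i+(Aw)_i\big)$ for all $i$. Summing gives $e^T(z-p)\le4(p^Tv+w^Tv)=4\eta$. Therefore $Az=Ap+A(z-p)\le(1+4\eta)e$. □

## 3 Approximation of an LCP Solution

Write

$$S=\{x:\ x>0,\ e^Tx=1\},\qquad q(x)=x^TAx,\qquad m(x)=\max_i\,(Ax)_i .$$

Whenever the entries of $A$ are at most 1, we have $q(x)\le m(x)\le1$ on $S$. Every $x\in S$ with $q(x)>0$ then gives a feasible pair:

$$u=\frac{x}{m(x)},\quad v=e-Au,\qquad e^Tu=\frac1{m(x)}\ge1,\qquad u^Tv=\frac{m(x)-q(x)}{m(x)^2}. \tag{3}$$

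For the problem of maximizing $q$ over the simplex, $s=2(m(x)e-Ax)\ge0$ is a dual slack vector at $x$. We call $x$ an *$\varepsilon$-KKT point* if

$$x^Ts=2\big(m(x)-q(x)\big)\le\varepsilon .$$

In [11], an *$\varepsilon$-approximate complementary solution* is a feasible pair with $u^Tv\le\varepsilon$. Read literally, this asks too little: $u=\varepsilon x$ qualifies for every $x\in S$ with $q(x)>0$, including $x=e/n$. The substance of the proof in [11] is the computation of an $\varepsilon$-KKT point with positive value. We prove that statement too.

We also bound the gap under the condition $e^Tu\ge1$, which excludes such shrinking. Every exact solution of (1) meets this condition, because $e^Tu=u^TAu\le(e^Tu)^2$. Under it, our FPTAS gives $u^Tv\le\varepsilon$ for non-negative $A$, and $u^Tv\le\varepsilon\,e^Tu$ for all $A$ satisfying (2).

The next proposition shows why the general bound is relative. It is not used elsewhere. It relies on the following theorem of Ghosh and Hollender [3, Theorem 1]. Given a symmetric $G$ with entries in $[0,1]$ and $\eta>0$ written in binary, it is CLS-complete to find a probability vector $x$ with $\max_i(Gx)_i-x^TGx\le\eta$.

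**Proposition 2** *For rational symmetric $A$ satisfying (2), it is CLS-hard to find a feasible pair with $e^Tu\ge1$ and $u^Tv\le1/4$.*

*Proof* Replacing $G$ by $(G+ee^T)/2$ and halving $\eta$, we may assume that $G$ has entries in $[1/2,1]$. We may also assume $\eta\le1$. Let $A$ be block diagonal with blocks $\eta G$ and $\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$, so that (2) holds.

Given a pair as in the statement, write $u=(y/\eta;\,w)$ and $\sigma=e^Ty$. Then $Gy\le e$ and

$$u^Tv=\frac{\sigma-y^TGy}{\eta}+e^Tw+(w_1-w_2)^2\le\frac14 ,$$

where all three terms are non-negative. Thus $e^Tw\le1/4$, and so $\sigma\ge3\eta/4$. Now $\sigma(1-\sigma)\le\sigma-y^TGy\le\eta/4$ forces $\sigma\ge2/3$. The vector $x=y/\sigma$ therefore satisfies $\max_i(Gx)_i-x^TGx\le(\sigma-y^TGy)/\sigma^2\le\eta$. □

## 4 The Social Optimization and a Simpler FPTAS

As in [11], we work with the social utility problem

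$$\text{maximize } q(x)\quad\text{subject to } e^Tx=1,\ x\ge0. \tag{4}$$

Ye [9] gave a potential reduction FPTAS for KKT points of quadratic programs with bounded feasible region, and [11] adapts it to (4). Haeser, Liu and Ye [4] gave another analysis, using a logarithmic barrier, with $O(1/\varepsilon)$ iterations in the quadratic case. All three solve a ball-constrained quadratic program at each step. For smooth objectives on the orthant, O'Neill and Wright [7] use instead a damped Newton system, together with negative-curvature detection and a line search. The gradient method also gives an FPTAS when the entries lie in $[0,1]$ [3, Remark 1]. Its usual analysis, however, is quadratic in $1/\varepsilon$ and polynomial in $\max|a_{ij}|$, which (2) does not bound.

Several of our ingredients are known. The potential is of Karmarkar's type [6], and its use with diagonal scaling follows [9, 11]. Damped barrier Newton steps capped in the maximum norm appear in [7]. Reversing the sign of a Newton direction goes back to Branin [1] and Smale [8]. Zhang et al. [10] homogenize a quadratic model with an extra variable and then compute a leftmost eigenvector. The observation added here is that, for (4), a null vector is enough.

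In Sections 4.1 and 4.2 and in Lemma 3, $A$ is any symmetric matrix with entries at most 1, and $\varepsilon\in(0,1]$.

### 4.1 A product potential function

For $x\in S$ with $q(x)>0$, let

$$\Phi(x)=q(x)^{n/\varepsilon}\prod_{i=1}^n(nx_i).$$

The arithmetic-geometric mean (AM-GM) inequality gives

$$\Phi(x)\le q(x)^{n/\varepsilon}\le1. \tag{5}$$

### 4.2 Solving a homogeneous linear system

Given $x\in S$ with $q(x)>0$, put

$$X=\mathrm{Diag}(x),\qquad \mu=\frac{\varepsilon\,q(x)}{2n},\qquad g=XAx+\mu e,\qquad H=XAX-4\mu I .$$

Consider the system

$$Hd+\tau g=\lambda x,\qquad x^Td=0. \tag{6}$$

It has $n+1$ homogeneous equations in the $n+2$ unknowns $(d,\tau,\lambda)$. Gaussian elimination therefore finds a nonzero solution in $O(n^3)$ operations. If $d=0$ then $\tau\ne0$, since otherwise $\lambda=0$ too.

Choose the sign of the solution so that $g^Td\ge0$, with $\tau>0$ if $d=0$. Then scale it by a positive number so that

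$$\max\{\tau,\ 4\|d\|_\infty\}=1 .$$

Here $\tau$ may be zero or negative. The next iterate is

$$y=x+Xd .$$

It lies in $S$, because $x^Td=0$ and $|d_i|\le1/4$.

**Lemma 1** *We have $q(y)\ge\frac78q(x)$ and $\Phi(y)\ge\Phi(x)$. If $\tau<1$, then $\Phi(y)\ge\frac{33}{32}\Phi(x)$.*

*Proof* Let $r_i=1-d_i+2d_i^2$, and note that $r_i\ge7/8$. Since $A$ is symmetric, expanding $q(x+Xd)$ gives

$$q(y)=q(x)+\big(2g^Td+d^THd\big)+2\mu\sum_i(r_i-1).$$

Multiplying the first equation of (6) by $d^T$ gives $d^THd=-\tau g^Td$. So the middle term equals $(2-\tau)g^Td\ge0$. By the weighted AM-GM inequality,

$$\frac{q(y)}{q(x)}\ \ge\ (1-\varepsilon)+\frac\varepsilon n\sum_ir_i\ \ge\ \prod_ir_i^{\varepsilon/n}\ \ge\ \frac78 .$$

Consequently,

$$\frac{\Phi(y)}{\Phi(x)}\ \ge\ \prod_ir_i(1+d_i)\ =\ \prod_i\big(1+d_i^2+2d_i^3\big)\ \ge\ \prod_i\Big(1+\frac{d_i^2}2\Big).$$

If $\tau<1$, then some $|d_i|$ equals $1/4$, and the last product is at least $33/32$. □

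**Lemma 2** *If $\tau=1$, then $m(y)\le(1+\varepsilon)q(y)$.*

*Proof* With $\tau=1$, row $i$ of (6) reads

$$\lambda-(Ay)_i=\frac{\mu(1-4d_i)}{x_i}.$$

The right side is non-negative, so $m(y)\le\lambda$. Multiplying by $y_i=x_i(1+d_i)$ and summing, we get

$$\lambda-q(y)=\mu\sum_i\big(1-3d_i-4d_i^2\big)\le\frac74\,n\mu=\frac78\,\varepsilon\,q(x)\le\varepsilon\,q(y). \qquad\square$$

### 4.3 FPTAS for the social problem and the LCP

The algorithm repeats the step $x\mapsto y$ and returns $y$ as soon as $\tau=1$. Every earlier step multiplies $\Phi$ by at least $33/32$, and the last step does not decrease it. Since $\log(33/32)\ge1/33$, the two lemmas and (5) give

**Lemma 3** *Started at $x^0\in S$ with $q(x^0)>0$, the algorithm stops within $1+33\log(1/\Phi(x^0))$ iterations, each of $O(n^3)$ arithmetic operations. Its output $x\in S$ satisfies*

$$m(x)\le(1+\varepsilon)\,q(x)\qquad\text{and}\qquad q(x)\ge\Phi(x^0)^{\varepsilon/n}.$$

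It remains to choose the matrix, the starting point and the accuracy.

**Theorem 1** *Let $A$ be symmetric and satisfy (2), and let $\varepsilon\in(0,1)$.*

*(a) In $O(n^4/\varepsilon)$ arithmetic operations one can compute an $\varepsilon$-KKT point $x$ of (4) with $q(x)\ge q_0>0$, and an $\varepsilon$-approximate complementary solution of (1) in the sense of [11].*

*(b) In $O((n^4/\varepsilon)\log(2/q_0))$ operations one can compute a feasible pair with $1\le e^Tu\le1/q_0$ and $u^Tv\le\varepsilon\,e^Tu$.*

*(c) If $A$ is non-negative, then in $O(n^4/\varepsilon)$ operations one can compute a feasible pair with $e^Tu\ge1$ and $u^Tv\le\varepsilon$. If $A$ is positive, one can compute an $\varepsilon$-approximate equilibrium of the Leontief economy within the same bound.*

*Proof* (a) Apply Lemma 3 to $(A+ee^T)/2$, with accuracy $\varepsilon/4$ and $x^0=e/n$. On $S$, this replaces $q$ by $(q+1)/2$ and $m$ by $(m+1)/2$. The initial potential is $((q_0+1)/2)^{4n/\varepsilon}\ge2^{-4n/\varepsilon}$, so there are $O(n/\varepsilon)$ iterations. The output satisfies $q(x)\ge q_0$ and

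$$m(x)-q(x)\le\frac\varepsilon4\,\big(q(x)+1\big)\le\frac\varepsilon2 .$$

As noted in Section 3, $u=\varepsilon x$ meets the definition in [11]: we have $Au\le e$, and the gap is $\varepsilon-\varepsilon^2q(x)\le\varepsilon$.

(b) Apply Lemma 3 to $A$, with accuracy $\varepsilon$ and $x^0=e/n$. Then $\Phi(x^0)=q_0^{n/\varepsilon}$, which gives the operation count and $m(x)\ge q(x)\ge q_0$. The pair (3) has $1\le e^Tu\le 1/q_0$ and $u^Tv/e^Tu=(m(x)-q(x))/m(x)\le\varepsilon$.

(c) Pick $k$ and $l$, possibly equal, with $a_{kl}=1$, and let $e_k,e_l$ be the corresponding unit vectors. Apply Lemma 3 to $A$, with accuracy $\delta=\varepsilon/16$ and

$$x^0=\frac{e_k+e_l}{4}+\frac{e}{2n}.$$

Here $q(x^0)\ge1/8$ and $nx^0_i\ge1/2$, so $\Phi(x^0)\ge16^{-n/\delta}$. Hence there are $O(n/\varepsilon)$ iterations, and $q(x)\ge1/16$. The pair (3) has $e^Tu\ge1$ and $u^Tv\le\delta/q(x)\le\varepsilon$. If $A$ is positive, do this with $\varepsilon/8$ in place of $\varepsilon$ and apply Proposition 1. □

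## 5 Further Remarks

First, Theorem 1 counts arithmetic operations, as [11] does. For rational data, rounding makes the bit complexity polynomial in the input length and $1/\varepsilon$ as well. In the setting of Lemma 3, put

$$\Phi_0=\Phi(x^0),\qquad M=\max\{1,\max_{i,j}|a_{ij}|\},\qquad \kappa=\frac{\varepsilon}{200n}.$$

Any $y\in S$ with $\Phi(y)\ge\Phi_0$ has $q(y)\ge\Phi_0$ and $y_i\ge\Phi_0/n^n$. After each non-final step, round $y$ to a dyadic vector $y'$ with $e^Ty'=1$ and $\|y'-y\|_1\le\kappa\Phi_0/(2Mn^n)$. Then $y_i'\ge(1-\kappa)y_i$ and

$$q(y')\ge q(y)-2M\|y'-y\|_1\ge(1-\kappa)q(y).$$

Thus $\Phi(y')\ge(1-\kappa)^{2n/\varepsilon}\Phi(y)\ge0.99\,\Phi(y)$, and each non-final iteration still multiplies $\Phi$ by more than $1.02$. The rounded coordinates need $O(n\log(2n)+\log(M/(\varepsilon\Phi_0)))$ bits, which is polynomial in all three parts of the theorem. Gaussian elimination on a rational system takes polynomial time [2], and the claim follows.

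Secondly, part (b) with accuracy $\varepsilon q_0$ gives both $e^Tu\ge1$ and $u^Tv\le\varepsilon$ for every symmetric $A$ satisfying (2). The cost is then polynomial in $1/q_0$. By Proposition 2, this cannot be improved to an FPTAS unless all of CLS is solvable in polynomial time.

Finally, the ball-constrained methods of [4, 9] also yield second-order necessary conditions. Our step does not test curvature, so the algorithm may stop near a saddle point of (4). This does no harm here, since (3) and Proposition 1 use only the first-order gap.
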